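# Nearest-Neighbor Density Estimation from the Directed Neighbor Graph on the Line: the Critical Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is drawn from a positive Lipschitz density on $[0,1]$, and only its unweighted directed $k$-nearest-neighbor graph is observed. We construct an estimator of the density at the sample points which is consistent in sup-norm, uniformly over all $k$ between $n^{1/4}(\log n)^{c}$ and $o(n)$. The exponent $1/4$ cannot be lowered: for $k\le n^{1/4}(\log n)^{-c}$, the graphs generated by any two positive $C^2$ densities are asymptotically indistinguishable. For $n^{1/4}(\log n)^{c}\le k\le n^{3/10}$, the minimax rate is $\sqrt n/k^2$, up to logarithmic factors.

AMS 2020 Classification: 62G07, 62G20, 62G30, 60K37, 05C80.

Keywords and phrases: Nonparametric density estimation, nearest-neighbor graph, order statistics, Brascamp–Lieb inequality, random walk in a balanced environment.

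## 1 Introduction and Results

Let $X_1,\dots,X_n$ be independent and identically distributed [iid] real random variables, with density $f$, distribution function [df] $\mathbb F$ and empirical df $\mathbb F_n$. The nearest-neighbor [NN] estimator of $f$ with bandwidth $\lambda$ is

$$f_{n,\lambda}(x):=\frac{\lambda}{\inf\{h>0:\mathbb F_n(x+h)-\mathbb F_n(x)\ge\lambda\}}.\tag{1}$$

For continuous positive $f$, Ouadah [12] found the exact asymptotic size of its random error in sup-norm, uniformly over the range $\log n\ll n\lambda\ll n$ in which it is consistent. The estimator (1) uses the *distances* to the neighbors. We ask how much of this range survives when only the *identities* of the neighbors are known.

For $1\le k\le n-2$, let $G_{n,k}$ be the directed graph on $\{1,\dots,n\}$ with an edge $i\to j$ when $X_j$ is one of the $k$ other sample points closest to $X_i$. This graph is unchanged by affine maps, so we take the support of $f$ to be $[0,1]$. For $L>0$, let $\mathcal F_L$ be the class of positive densities on $[0,1]$ such that

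$$|\log f(x)-\log f(y)|\le L|x-y|\quad\text{for }x,y\in[0,1].$$

A *graph estimator* is a vector $\hat f=(\hat f(1),\dots,\hat f(n))$ which is a function of $G_{n,k}$ alone. Its error is

$$\mathrm{Err}(\hat f):=\max_{1\le i\le n}\left|\frac{\hat f(i)}{f(X_i)}-1\right|.$$

The statements below hold for a sufficiently large absolute constant $c_0$. Set $k_n':=n^{1/4}(\log n)^{c_0}$.

**Theorem 1** *There exist graph estimators $\hat f_{n,k}$, depending neither on $f$ nor on $L$, with the following properties for every $L>0$.*

*(i) If $k_n'\le k_n''=o(n)$, then, uniformly over $f\in\mathcal F_L$,*

$$\sup_{k_n'\le k\le k_n''}\mathrm{Err}(\hat f_{n,k})=o_{\mathbb P}(1).\tag{2}$$

*(ii) For $n\ge n_0(L)$ and $f\in\mathcal F_L$, with probability at least $1-1/n$,*

$$\mathrm{Err}(\hat f_{n,k})\le(\log n)^{c_0}\,\frac{\sqrt n}{k^2}\quad\text{for all }k_n'\le k\le n^{3/10}.\tag{3}$$

For the converse, denote by $\mathcal L_f(G_{n,k})$ the law of the graph under $f$. Let $\|\cdot\|_{C^r}$ be the sum of the sup-norms on $[0,1]$ of the derivatives of orders $0,\dots,r$.

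**Theorem 2** *Let $f,g$ be positive $C^2$ densities on $[0,1]$, with $\|f\|_{C^2}$, $\|g\|_{C^2}$, $1/f$ and $1/g$ bounded by $A$. For $n\ge n_0(A)$ and all $1\le k\le n-2$,*

$$d_{TV}\big(\mathcal L_f(G_{n,k}),\mathcal L_g(G_{n,k})\big)\le(\log n)^{c_0}\,\|f-g\|_{C^1}\,\frac{k^2}{\sqrt n}.\tag{4}$$

*In particular, this distance tends to $0$ when $k\le n^{1/4}(\log n)^{-c_0}$.*

**Corollary 1** *For each $L>0$ there is a $c_L>0$ such that, for $n\ge n_0(L)$, every $k$ and every graph estimator $\hat f$,*

$$\sup_{f\in\mathcal F_L}\mathbb P\left(\mathrm{Err}(\hat f)\ge c_L\min\Big\{1,\frac{\sqrt n}{k^2(\log n)^{c_0}}\Big\}\right)\ge\frac13.\tag{5}$$

**Remark 1** 1° In terms of $\lambda=k/n$, discarding the distances moves the lower end of the range of consistency from $n^{-1}$ to $n^{-3/4}$, up to logarithms.

2° Since (2) is uniform in $k$, it applies when the graph was built with a data-dependent $k\in[k_n',k_n'']$.

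3° We do not determine the logarithmic factors at the threshold, nor the optimal rate for $k>n^{3/10}$. Our estimator uses the directions of the edges. It involves conditional expectations, and we make no claim about its computational cost.

The problem was posed by von Luxburg and Alamgir [11]. They treated smooth densities on the line for $k\gg n^{2/3}(\log n)^{1/3}$, and asked whether much sparser graphs still carry the density. Hashimoto, Sun and Jaakkola [7] worked in $\mathbb R^d$, under an equicontinuity hypothesis, with $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. Their simulations suggested that degrees close to $\log n$ might suffice. The same polynomial condition appears in the embedding problem of Terada and von Luxburg [14]. Arias-Castro [2] reached $k\gg\sqrt{n\log n}$ when all distance comparisons among neighbors are also supplied. On the line, Theorem 1 lowers the exponent to $1/4$ using the graph alone, and Theorem 2 shows that no method can lower it further.

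The exponent has a simple heuristic explanation. A typical $X_i$ lies within about $1/n$ of the midpoint of its two extreme neighbors. A smooth deformation of the line perturbs each of these $n$ relations by about $(k/n)^2$. If they were independent measurements, the overall signal-to-noise ratio would be $k^2/\sqrt n$. However, the unknowns, the coefficients and the errors of these relations all come from the same sample.

We deal with this dependence by conditioning on a part of the graph for which the sample has an explicit log-concave law. The Brascamp–Lieb inequality then reduces the problem to an $\ell^2$ bound for the Green function of a random walk on the sample. This bound combines an averaging argument in the spirit of Alon and Roichman [1] with the discrete maximum principle of Lawler [9] and Kuo and Trudinger [8]. As in Berger and Deuschel [4], we apply that principle to several steps of the walk at once. The proof of Theorem 2 adapts the idea, used by Richthammer [13] for hard-core particles, of moving nearly constrained points together.

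Preliminaries are gathered in §2.1 and §2.2, and the random walk is studied in §2.3. Theorem 1 is proved in §2.4 and §2.5, and the lower bounds in §2.6.

## 2 Proofs

### 2.1 Notation and Some Useful Facts

Throughout, $n$ is large and $\Lambda:=\log n$. Constants $C,c>0$ may depend on $L$ (on $A$ in §2.6), but not on $n$, $k$ or the density. We write $u\lesssim v$ when $u\le\Lambda^{\gamma}v$ for an absolute exponent $\gamma$.

An event holds *with overwhelming probability* [wop] if its complement has probability at most $\exp(-c\Lambda^2)$. Polynomially many such events hold together wop, so it will be enough to treat one value of $k$ at a time. By binomial tail bounds, wop,

$$\begin{gathered}\text{every subinterval of }[0,1]\text{ of length }\Lambda^2/n\text{ contains a sample point,}\\ \text{and none of length }1/n\text{ contains more than }\Lambda^2.\end{gathered}\tag{6}$$

The first part of the next fact is due to Brascamp and Lieb [6] (see [5] for convex domains). For the second part, see §5 of Lovász and Vempala [10].

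**Fact 1** *Let $\xi$ have density $e^{-\Phi}$ on a bounded open convex set, where $\Phi$ is $C^2$ with positive definite Hessian. For each coordinate $\xi_i$,*

$$\mathrm{Var}\,\xi_i\le\mathbb E\sup_{v\ne0}\frac{v_i^2}{\langle\nabla^2\Phi(\xi)v,v\rangle}.$$

*Moreover, $\mathbb P\big(|\xi_i-\mathbb E\xi_i|>t\sqrt{\mathrm{Var}\,\xi_i}\big)\le e^{1-t}$ for $t>0$.*

The following is a case of the matrix Bernstein inequality (Theorem 1.6 in Tropp [15]).

**Fact 2** *Let $B_1,\dots,B_r$ be iid $d_1\times d_2$ matrices of operator norm at most $2$. For $0<\varepsilon\le1$,*

$$\mathbb P\Big(\Big\|r^{-1}\sum_{j=1}^rB_j-\mathbb EB_1\Big\|>\varepsilon\Big)\le(d_1+d_2)e^{-r\varepsilon^2/40}.$$

### 2.2 The Information Contained in the Graph

Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics. For $1\le j\le n-k-1$, set

$$Y_j:=\tfrac12\big(X_{(j)}+X_{(j+k+1)}\big),\qquad N_j:=\#\{i:X_i<Y_j\}.$$

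The set $\mathcal N(i)$ formed by $i$ and its $k$ neighbors consists of the points of ranks $l(i),\dots,l(i)+k$, where

$$l(i):=1+\#\{j:Y_j<X_i\}.$$

Hence $G_{n,k}$ is a function of $(N_j)$ and of the rank permutation. The latter is uniform and independent of $(N_j)$. In the other direction, $N_j=\#\{i:l(i)\le j\}$, and we have the following lemma.

**Lemma 1** *For $k\ge n^{1/4}$, wop, $G_{n,k}$ determines the function $l(\cdot)$, up to the replacement of the sample by its mirror image $(1-X_i)$.*

**Proof.** Suppose that $d\ge1$ midpoints $Y_j,\dots,Y_{j+d-1}$ lie between two consecutive sample points. By (6), $X_{(j+d-1)}-X_{(j)}\le2\Lambda^2/n$, whence $d\le3\Lambda^4$. Consecutive values of $l(\cdot)$ therefore differ by at most $k/2$. Since

$$\#\big(\mathcal N(i)\setminus\mathcal N(i')\big)=\min\{|l(i)-l(i')|,\,k+1\},$$

the graph gives the mutual distances of any three consecutive values. This determines $l(\cdot)$ up to an isometry of $\mathbb Z$. Its extreme values are $1$ and $n-k$, so the only other possibility is $n-k+1-l(\cdot)$. This is the function associated with the mirror image. $\square$

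The mirror image has density $f(1-\cdot)\in\mathcal F_L$, and the values to be estimated are the same. An error bound which holds wop thus holds for both orientations at once. We may therefore regard $l(\cdot)$ and $(N_j)$ as observed.

### 2.3 A Random Walk on the Sample

In this section and the next, $n^{1/4}\le k\le n$, and $m$ is an even integer with $100k\le m\le k^2$. Set

$$\beta:=\Big(k+\frac{m^3}{k^4}\Big)^{1/2},\quad h:=\frac{k+1}2,\quad K:=\Big\lfloor\frac{k+1}{\Lambda^{16}}\Big\rfloor,\quad b:=\frac{k+1}K\sim\Lambda^{16}.$$

Let $(\Gamma_i)_{i\in\mathbb Z}$ have $\Gamma_0=0$ and iid standard exponential increments. By Bernstein's inequality, wop,

$$|\Gamma_j-\Gamma_i-(j-i)|\le\Lambda\sqrt{j-i}+\Lambda^2\quad\text{for }-k^3\le i\le j\le k^3.\tag{7}$$

All the walks considered below stay well inside this range. For $a\in\mathbb Z$, put

$$x_a:=\Gamma_{\lfloor ab\rfloor},\qquad y_a:=\tfrac12(x_a+x_{a+K}).$$

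Note that $\lfloor(a+K)b\rfloor=\lfloor ab\rfloor+k+1$. Under (7),

$$x_{a+1}-x_a=b\{1+O(\Lambda^{-7})\},\qquad x_{a+K}-x_a=2h+O(\Lambda\sqrt k),\tag{8}$$

and the first relation also holds for $(y_a)$.

Let $H_a$ be the piecewise linear function equal to $1$ at $y_a$ and to $0$ at every other $y_{a'}$. Define $T(c,a):=H_a(x_c)$. This is a stochastic matrix, and $\sum_aT(c,a)y_a=x_c$. Since $y_{c-K}<x_c<y_c$, row $c$ is supported in $[c-K,c]$. It depends only on the increments of $(x_a)$ over $[c-K,c+K]$.

Let $\Theta(a,a'):=\mathbf 1\{a'=a+K\}$, and let $(S_t)$ be the Markov chain with transition matrix

$$P:=\tfrac12\,T(I+\Theta).$$

From $c$, the chain draws $a$ according to $T(c,\cdot)$. It then moves to $a$ or to $a+K$, according as a fair coin shows $-1$ or $+1$. Thus $x_{S_t}$ is a martingale. We write $\mathsf P,\mathsf E$ for probabilities and expectations over the chain, with $(\Gamma_i)$ fixed, and $\|\cdot\|$ for the $\ell^2$ norm.

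The function $(1-|x|/b)_+$ sums to $1$ over any lattice of mesh $b$. By (8), the columns of $T$ therefore have sums $1+O(\Lambda^{-7})$. The Cauchy–Schwarz inequality and the parallelogram law give, for row vectors $\mu$ supported in our range,

$$\|\mu T\|^2\le(1+C\Lambda^{-7})\|\mu\|^2,\qquad\|\mu P\|^2=\|\mu T\|^2-\tfrac14\|\mu T(I-\Theta)\|^2.\tag{9}$$

**Lemma 2** *Set $t_0:=\lceil\Lambda^7\rceil$. Then, wop,*

$$\sum_aP^t(c,a)^2\le\frac{Cb}{\sqrt k}\quad\text{for }|c|\,b\le k^{5/2}\text{ and }t_0\le t\le2t_0.\tag{10}$$

**Proof.** *Step 1: the mean of $T$ is spread out.* The event $y_a\le x_c<y_{a+1}$ requires $a+1\le c\le a+K$, and is then equivalent to

$$-(x_{a+1}-x_a)\le(x_c-x_{a+1})-(x_{a+K}-x_c)<x_{a+K+1}-x_{a+K}.$$

These four increments are independent. One of the two in the middle is a gamma variable of shape at least $k/3$, whose density is at most $Ck^{-1/2}$. It follows that $\mathbb ET(c,a)\le Cb/\sqrt k$.

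*Step 2: averaging over translates.* Cut $T$ into the $K\times2K$ blocks

$$T_q:=\big(T(qK+c,qK+a)\big)_{0\le c<K,\ -K\le a<K},\qquad q\in\mathbb Z.$$

For each $q$, the blocks $T_{q+3},T_{q+6},\dots$ are independent copies of $T_0$. Let $T^\circ$ be the matrix obtained from $T$ by replacing every block by $\mathbb E[T_0\mathbf 1\{\|T_0\|\le2\}]$. With $r:=\lceil\Lambda^2\rceil$, set

$$\bar T:=\frac1r\sum_{j=1}^r\Theta^{3j}T\Theta^{-3j}.$$

The $q$-th block of $\bar T$ is the average of $T_{q+3},\dots,T_{q+3r}$. Under (7), these have norm at most $2$, by (9). Apply Fact 2 to the truncated blocks. Wop, every block of $\bar T-T^\circ$ in our range has norm at most $1/4$.

Each column meets at most two blocks. Moreover, $T^\circ$ is substochastic, with entries at most $Cb/\sqrt k$. For every probability vector $\mu$ supported in our range, we obtain

$$\|\mu\bar T\|\le\tfrac{\sqrt2}4\|\mu\|+(Cb/\sqrt k)^{1/2}.\tag{11}$$

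*Step 3: decay.* Put $\mu_t:=P^t(c,\cdot)$. Suppose that, for some $t\le t_0$,

$$\|\mu_{t+2}\|^2>(1-\Lambda^{-5})\|\mu_t\|^2.\tag{12}$$

Write $\mu:=\mu_{t+1}$ and $w:=\|\mu_t\|$. By (9), both $\|\mu_tT(I-\Theta)\|$ and $\|\mu T(I-\Theta)\|$ are at most $C\Lambda^{-5/2}w$. The same holds for $\|\mu(I-\Theta)\|$, because $(I+\Theta)/2$ is a contraction commuting with $\Theta$. Hence

$$\|\mu T-\mu\bar T\|\le Cr\Lambda^{-5/2}w=o(w).$$

By (11), $\|\mu_{t+2}\|\le\|\mu T\|\le w/2+(Cb/\sqrt k)^{1/2}$. Together with (12), this forces $w^2\le C_1b/\sqrt k$ for some constant $C_1$.

As long as $\|\mu_t\|^2$ exceeds this level, it thus shrinks by a factor $1-\Lambda^{-5}$ every two steps. It reaches the level before time $t_0$. By (9), it can then grow only by a bounded factor up to time $2t_0$. $\square$

Let $\Omega$ be the event that (7) and (10) hold. Set $\mathcal D:=\{c:2k\le cb\le m-2k\}$, and let $\tau$ be the exit time of $(S_t)$ from $\mathcal D$.

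**Lemma 3** *On $\Omega$, for every $\psi\ge0$ supported in $\mathcal D$,*

$$\mathcal M:=\max_{c\in\mathcal D}\mathsf E_c\sum_{t<\tau}\psi(S_t)\lesssim\beta\|\psi\|.$$

**Proof.** *Step 1: lifting to the plane.* Up to time $\tau$, the martingale $x_{S_t}$ stays in $[0,2m]$ and has increments of size at least $h/2$. Thus $\mathsf E_c\tau\le C(m/k)^2$, and $\mathcal M<\infty$.

Start the chain at a site $c_*$ where the maximum is attained. Let $J_t$ be the sum of the first $t$ coins, and set

$$Z_t:=\Big(J_t,\ \frac{x_{S_t}-x_{c_*}-hJ_t}{\sqrt k}\Big).$$

This is a Markov chain on the set $\mathcal Z$ of points $z=(j,(x_a-x_{c_*}-hj)/\sqrt k)$, with $j,a\in\mathbb Z$. Such a point determines $a$, and we write $\psi(z):=\psi(a)$. The chain $(Z_t)$ is a planar martingale. By (8), its steps have length at most $C\Lambda$.

Let $\xi$ be its increment over $t_0$ steps, from any $z$ with $|z|\le R:=\Lambda^2m/k$. Then $|\xi|\le C\Lambda^8$. We claim that

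$$\mathsf E|e\cdot\xi|\ge\kappa:=\Lambda^{-18}\quad\text{for every unit vector }e=(e_1,e_2).\tag{13}$$

If $|e_2|\le\Lambda^{-9}$, this follows from $\mathsf E|\xi_1|\ge1$. Suppose that $|e_2|>\Lambda^{-9}$. For each of the at most $2t_0+1$ values of $\xi_1$, the inequality $|e\cdot\xi|\le\Lambda^{-17}$ confines $x_{S_{t_0}}$ to an interval of length $2\Lambda^{-8}\sqrt k$. It so confines $S_{t_0}$ to a set of $o(\sqrt k/b)$ sites. By (10) and the Cauchy–Schwarz inequality, this set has probability $o(1)$, which proves (13).

*Step 2: smoothing.* Let $\sigma$ be the first multiple of $t_0$ at which $|Z_t|>R$. Then

$$\mathsf P(\sigma<\tau)\le R^{-2}\,\mathsf E|Z_{\sigma\wedge\tau}|^2\le C\Lambda^2R^{-2}\,\mathsf E\tau\le\tfrac12.$$

Define

$$\varphi(z):=\sum_{t=t_0}^{2t_0-1}\mathsf E_z\psi(Z_t),\qquad u(z):=\mathsf E_z\sum_{i\ge0:\ it_0<\sigma}\varphi(Z_{it_0}),\qquad u^*:=\max u.$$

The Markov property gives

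$$\mathcal M\le t_0\|\psi\|+u^*+\tfrac12\mathcal M.\tag{14}$$

By (10) and the Cauchy–Schwarz inequality, for $|z|\le R$,

$$\varphi(z)^2\lesssim k^{-1/2}\sum_{z'\in\mathcal Z:\ |z'-z|\le C\Lambda^8}\psi(z')^2.\tag{15}$$

*Step 3: the maximum principle.* We have $u(z)=\varphi(z)+\mathsf Eu(z+\xi)$ for $|z|\le R$, and $u(z)=0$ otherwise. Put $R':=R+C\Lambda^8$. For each $p\in\mathbb R^2$ with $|p|<u^*/(2R')$, choose a maximizer of $u(z)-p\cdot z$ over $\{z\in\mathcal Z:|z|\le R'\}$. The maximum exceeds $u^*/2$, so the maximizer satisfies $|z|\le R$.

Tile the plane by squares of side $\kappa/8$. Suppose that the maximizers $z,z'$ for $p,p'$ lie in the same square. Let $\xi$ be the increment from $z$, and set

$$\zeta:=u(z)+p\cdot\xi-u(z+\xi).$$

Then $\zeta\ge0$ and $\mathsf E\zeta=\varphi(z)$. The maximality of $z'$, and then that of $z$, yield

$$u(z+\xi)\le u(z')+p'\cdot(z+\xi-z')\le u(z)+p\cdot(z'-z)+p'\cdot(z+\xi-z').$$

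Hence $\zeta\ge\{(p-p')\cdot(\xi+z-z')\}_+$. Since $\mathsf E\xi=0$ and $|z-z'|\le\kappa/4$, we infer from (13) that $\varphi(z)\ge\kappa|p-p'|/4$.

The vectors $p$ associated with a square $Q$ therefore lie in a disc of radius $4\kappa^{-1}\max_Q\varphi$, where the maximum is over points with $|z|\le R$. Comparing areas and using (15), we get

$$\Big(\frac{u^*}{2R'}\Big)^2\le\frac{16}{\kappa^2}\sum_Q\max_Q\varphi^2\lesssim k^{-1/2}\sum_{|z|\le R'}\psi(z)^2.$$

Distinct points of $\mathcal Z$ with the same index $a$ are at least $\sqrt k/2$ apart. The last sum is thus $\lesssim(1+R/\sqrt k)\|\psi\|^2$, and

$$u^{*2}\lesssim\Big(\frac{m^2}{k^{5/2}}+\frac{m^3}{k^4}\Big)\|\psi\|^2\le2\beta^2\|\psi\|^2.$$

For the last inequality, distinguish the cases $m\le k^{3/2}$ and $m>k^{3/2}$. We conclude by (14). $\square$

We use Lemma 3 through the following inequality. Without the constraints (16), its factor $\beta^2$ would have to be of order $m$.

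**Lemma 4** *Let $\mathcal J\subset\{0,\dots,m-k-1\}$ come within $5b$ of every integer of this range. Let $g$ be a Lipschitz function on $[0,\Gamma_m]$, vanishing at both ends, such that*

$$g\Big(\frac{\Gamma_j+\Gamma_{j+k+1}}2\Big)=\frac{g(\Gamma_j)+g(\Gamma_{j+k+1})}2\quad\text{for }j\in\mathcal J.\tag{16}$$

*On $\Omega$, for all such $\mathcal J$ and $g$, we have $\sup g^2\lesssim\beta^2\int g'^2$.*

**Proof.** For $c\in\mathcal D$, set $\psi(c):=|\mathsf E_cg(x_{S_1})-g(x_c)|$. If $T(c,a)>0$, choose $j\in\mathcal J$ within $5b$ of $\lfloor ab\rfloor$. By (7), the points $x_c$, $x_a$, $x_{a+K}$ lie within $Cb$ of the three respective arguments of $g$ in (16). Therefore

$$\psi(c)^2\le Cb\int_{I_c}g'^2,$$

where $I_c$ is the union of three intervals of length $Cb$ around these points. By (8), the sets $I_c$ have bounded overlap, so that $\|\psi\|^2\le Cb\int g'^2$.

The exit position $x_{S_\tau}$ is within $3k$ of an end of $[0,\Gamma_m]$. Optional stopping and Lemma 3 give

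$$|g(x_c)|\le\mathsf E_c|g(x_{S_\tau})|+\mathsf E_c\sum_{t<\tau}\psi(S_t)\lesssim(\sqrt k+\beta)\Big(\int g'^2\Big)^{1/2}.$$

Every point of $[0,\Gamma_m]$ is within $3k$ of an end or of some $x_c$ with $c\in\mathcal D$. Since $\sqrt k\le\beta$, the lemma follows. $\square$

### 2.4 Proof of Theorem 1 - I

We first treat one block of uniform order statistics, $U_i:=\Gamma_i/\Gamma_m$ for $0\le i\le m$. The observations are

$$\nu_j:=\max\{i:U_i<\tfrac12(U_j+U_{j+k+1})\},\qquad0\le j\le m-k-1.$$

**Lemma 5** *There is a function $\hat U$ of $\nu=(\nu_j)$ such that, wop, $|\hat U-U_{m/2}|\lesssim\beta/m$.*

**Proof.** *Step 1: choosing what to look at.* We inspect only some coordinates $\nu_{j_0},\nu_{j_1},\dots$, starting with $j_0:=\lceil b\rceil$. Each inspection creates three *marks*, namely the integers $j_s$, $\nu_{j_s}$ and $j_s+k+1$.

If $j_s+k+1+3b>m$, we stop. Otherwise, let $j_{s+1}$ be the least integer $j\in[j_s+b,j_s+2b]$ for which each of

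$$j,\qquad\nu_{j_s}+j-j_s,\qquad j+k+1\tag{17}$$

is at distance at least $b/100$ from all existing marks. We also stop if there is no such integer. Let $\mathcal J$ be the set of inspected indices, and $\mathcal O$ the list of pairs $(j_s,\nu_{j_s})$. Call $\mathcal O$ *separated* if the marks, together with $0$ and $m$, are at mutual distances at least $2$.

Under (7), we have $\nu_j=j+h+O(\Lambda\sqrt k)$, and

$$\nu_{j'}-\nu_j=j'-j+O(\Lambda^9)\quad\text{for }0\le j'-j\le2b.\tag{18}$$

Marks of the same kind are then at least $b/2$ apart. As $j$ varies, each number in (17) can come close to at most nine marks. This excludes at most $27(b/50+1)<b-1$ values of $j$, so a choice always exists. By (18), the middle number in (17) predicts $\nu_j$ with error $o(b)$. Hence, on $\Omega$, the list $\mathcal O$ is separated and $\mathcal J$ satisfies the assumption of Lemma 4.

*Step 2: the conditional law.* Each index is chosen from the earlier answers. The event that $\mathcal O$ equals a given list is therefore the event that finitely many fixed coordinates of $\nu$ take prescribed values.

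Condition on a separated list, and let $\xi:=(U_j,U_{j+k+1})_{j\in\mathcal J}$. Arrange the coordinates of $\xi$, their midpoints $\frac12(U_j+U_{j+k+1})$ for $j\in\mathcal J$, and the two endpoints as

$$0=z_0<z_1<\dots<z_q=1.$$

The list fixes the order of these points, so each $z_i$ is an affine function of $\xi$. It also fixes the number $n_i$ of remaining sample points in $(z_{i-1},z_i)$, and separation ensures that $n_i\ge1$. Integrating out these remaining points, we find that $\xi$ has density proportional to

$$\prod_{i=1}^q(z_i-z_{i-1})^{n_i}$$

on the open polytope $\{z_0<\dots<z_q\}$.

For a direction $v$, let $\dot z_i$ be the derivative of $z_i$ along $v$. The Hessian of minus the log-density is the positive definite form

$$\mathcal Q(v)=\sum_{i=1}^qn_i\Big(\frac{\dot z_i-\dot z_{i-1}}{z_i-z_{i-1}}\Big)^2.$$

Since $\dot z_0=0$, the Cauchy–Schwarz inequality always gives $\max_i\dot z_i^2\le\mathcal Q(v)$.

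On $\Omega$ we can do better. Let $g$ be the piecewise linear function with $g(\Gamma_mz_i)=\dot z_i$. It vanishes at both ends and satisfies (16). Since $z_i-z_{i-1}\le Cb/m$, we have $\int g'^2\le Cb\,m^{-2}\mathcal Q(v)$. By Lemma 4,

$$\max_i\dot z_i^2\lesssim(\beta/m)^2\mathcal Q(v)\quad\text{on }\Omega.$$

*Step 3: conclusion.* Let $j^*$ be the element of $\mathcal J$ nearest to $m/2$, the smaller in case of a tie. Set $\hat U:=\mathbb E(U_{j^*}\mid\mathcal O)$. For separated lists, Fact 1 yields

$$\mathrm{Var}(U_{j^*}\mid\mathcal O)\lesssim(\beta/m)^2+\mathbb P(\Omega^c\mid\mathcal O).$$

Wop, the list is separated and, by Markov's inequality, the last term is at most $m^{-2}$. The tail bound of Fact 1, with $t=\Lambda^2$, shows that $|\hat U-U_{j^*}|\lesssim\beta/m$ wop. Finally, $|U_{j^*}-U_{m/2}|\le Cb/m$ on $\Omega$. $\square$

Set $\rho:=\log\{U_{m/2}/(1-U_{m/2})\}$. Wop, $U_{m/2}\in[\frac13,\frac23]$. Projecting $\hat U$ onto this interval and substituting it for $U_{m/2}$ gives an estimator $\hat\rho_0(\nu)$ of $\rho$.

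The reflection $U_i\mapsto1-U_{m-i}$ preserves the law of the block and changes the sign of $\rho$. It maps $\nu$ to $\nu^*$, where $\nu_j^*=m-1-\nu_{m-k-1-j}$. Define

$$\hat\rho(\nu):=\tfrac12\{\hat\rho_0(\nu)-\hat\rho_0(\nu^*)\}.$$

By Lemma 5, for some deterministic $\varepsilon\lesssim\beta/m$,

$$\hat\rho-\rho\text{ has a symmetric law, and }|\hat\rho-\rho|\le\varepsilon\text{ wop}.\tag{19}$$

### 2.5 Proof of Theorem 1 - II

We return to a general $f\in\mathcal F_L$. It suffices to construct statistics $\hat u_i$ which approximate $\log f(X_i)$ up to a common additive term. We then set

$$\hat f_{n,k}(i):=e^{\hat u_i}\cdot\frac1n\sum_{j=1}^ne^{-\hat u_j}.$$

Since $\mathbb E[1/f(X_1)]=1$, Hoeffding's inequality shows that this normalization adds an error $O(\Lambda/\sqrt n)$, wop.

**The case $k_n'\le k\le n^{3/5}$.** Let $m=2\ell$ be the largest even integer not exceeding

$$\max\big\{\sqrt n,\ \min(k^{5/3},n^{2/3})\big\}.$$

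Then $100k\le m\le k^2$ and $m^3\le n^2$. Set $M:=\lfloor(n-1)/\ell\rfloor$, and $t_s:=X_{(1+s\ell)}$ for $0\le s\le M$.

For $1\le s<M$, the $s$-th block consists of the $m+1$ order statistics in $[t_{s-1},t_{s+1}]$, mapped affinely onto $[0,1]$. Its vector $\nu$ is observed, since $\nu_j=N_{r+j}-r$ with $r=1+(s-1)\ell$. Let $\rho_s$ and $\hat\rho_s$ be the values of $\rho$ and $\hat\rho$ for this block. With $\lambda:=\ell/n$, the definition (1) gives

$$\rho_s=\log\frac{t_s-t_{s-1}}{t_{s+1}-t_s}=\log f_{n,\lambda}(t_s)-\log f_{n,\lambda}(t_{s-1}).\tag{20}$$

We define

$$\hat u_i:=\sum_{s=1}^{s(i)}\hat\rho_s,\qquad s(i):=\min\{\lfloor l(i)/\ell\rfloor,\,M-1\}.$$

To bound the accumulated errors $e_s:=\hat\rho_s-\rho_s$, consider first the odd values of $s$, and condition on $t_0,t_2,t_4,\dots$. The corresponding blocks are then independent. Wop, they all have length at most $Cm/n$.

In that case, the $m-1$ interior points of a rescaled block are the order statistics of an iid sample with density $1+O(m/n)$. The $\chi^2$-divergence of their law from the uniform case is at most

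$$(1+Cm^2/n^2)^m-1\le C'm^3/n^2.$$

By (19) and the Cauchy–Schwarz inequality, we still have $|e_s|\le\varepsilon$ wop. Likewise, the conditional mean of $e_s\mathbf 1\{|e_s|\le\varepsilon\}$ is at most $C\varepsilon m^{3/2}/n$ in absolute value. Apply Hoeffding's inequality to these truncated variables, and repeat the argument for even $s$. Wop,

$$\max_{s'<M}\Big|\sum_{s\le s'}e_s\Big|\le C\varepsilon\Big(\Lambda\sqrt M+\frac{Mm^{3/2}}n\Big)\lesssim\varepsilon\sqrt m\lesssim\sqrt{\frac km}+\frac m{k^2}.\tag{21}$$

Also, wop, $\mathbb F(t_{s+1})-\mathbb F(t_s)=\lambda\{1+O(\Lambda/\sqrt m)\}$ for all $s$. The ranks of $X_i$ and $t_{s(i)}$ differ by $O(m)$. Therefore, wop,

$$\log f_{n,\lambda}(t_{s(i)})=\log f(X_i)+O\big(\Lambda/\sqrt m+m/n\big)\quad\text{for all }i.$$

The sum of (20) telescopes, and $m/n\le m^{-1/2}$. Hence $\hat u_i-\log f(X_i)$ is constant in $i$, up to an error of the order given in (21).

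For $k\le n^{3/10}$, we have $m\sim\sqrt n$, and this error is $\lesssim\sqrt n/k^2$. This proves (3) when $c_0$ is large enough. For $n^{3/10}<k\le n^{3/5}$, the error is $\lesssim n^{-1/30}$.

**The case $n^{3/5}<k\le k_n''$.** Here it is enough to sum the left-right imbalances of the neighborhoods, following the idea of [11]. Set

$$\hat u_i:=\frac4k\sum_{j<l(i)}\Big(1-\frac{2(N_j-j)}k\Big).$$

Condition on the order statistics whose ranks lie in one residue class modulo $k+1$. For $j$ in this class, the variables $N_j-j$ are independent and binomial $(k,p_j)$. An integration by parts gives

$$1-2p_j=\frac{\int w_jf'}{\mathbb F(X_{(j+k+1)})-\mathbb F(X_{(j)})},\qquad w_j(x):=\big(\min\{x-X_{(j)},X_{(j+k+1)}-x\}\big)_+.$$

By Hoeffding's inequality, the partial sums of $N_j-j-kp_j$ within each class are $O(\Lambda\sqrt n)$ wop. Replacing $N_j-j$ by $kp_j$ thus changes $\hat u_i$ by $O(\Lambda\sqrt n/k)=o(1)$.

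Wop, $\sup|\mathbb F_n-\mathbb F|\le\Lambda/\sqrt n=o(k/n)$. The denominators above are then $(1+o(1))k/n$. Moreover,

$$\sum_{j<r}w_j(x)=(1+o(1))\frac{k^2}{4nf(x)}\quad\text{for }X_{(k+1)}\le x<X_{(r)}.$$

This sum is $O(k^2/n)$ everywhere, and vanishes beyond $X_{(r+k)}$. As $f'$ is essentially bounded and $k/n\to0$, we obtain

$$\hat u_i=\int_0^{X_i}\frac{f'}f+o(1)=\log f(X_i)-\log f(0)+o(1),$$

uniformly in $i$, $k$ and $f$. A union bound over $k$ completes the proof of Theorem 1. $\square$

### 2.6 Proofs of Theorem 2 and Corollary 1

By §2.2, it suffices to compare the laws of $(N_j)$. For $0\le t\le1$, set

$$f_t:=(1-t)f+tg,\qquad v(x):=\frac1{f_t(x)}\int_0^x(f-g).$$

Then $\partial_tf_t=-(f_tv)'$ and $v(0)=v(1)=0$. Moreover, $\sup|v''|\le C\alpha$, where $\alpha:=\|f-g\|_{C^1}$.

Fix $t$. In this section, $x=(x_1,\dots,x_n)$ denotes the ordered sample. It has density $p_t(x)=n!\prod_if_t(x_i)$ on the simplex

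$$\mathcal S:=\{0=x_0<x_1<\dots<x_n<x_{n+1}=1\}.$$

Call *wall forms* the expressions

$$x_{i+1}-x_i\quad(0\le i\le n),\qquad2x_i-x_j-x_{j+k+1}\quad(1\le j<i\le j+k<n).$$

The sets on which $(N_j)$ is constant are polytopes, whose facets lie in the zero sets of wall forms. Say that a form $\chi$ is *tight* if $|\chi(x)|<\eta:=1/(n\Lambda^{13})$. Join two indices when they occur in a common tight form, and call the connected components *clusters*.

**Lemma 6** *Wop, every cluster has $\lesssim1$ indices, and the corresponding points span an interval of length $\lesssim k/n$.*

**Proof.** The indices $0$ and $n+1$ occur in one form each and may be ignored. Cut $[0,1]$ into $n$ equal cells, and condition on the cell of each labelled observation $X_i$. The observations remain independent, with densities at most $Cn$. The cell occupied by each rank is now known. By (6), we may assume that each cell holds at most $\Lambda^2$ points.

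A *candidate* is an ordered pair or triple of labels which realizes a tight form in some configuration with these cells. Each label belongs to at most $C\Lambda^6$ candidates. This is clear for pairs. For triples, we distinguish two roles.

If the label is an end of the triple, it has at most $\Lambda^2$ possible ranks. Its rank restricts the two other points to a bounded number of cells.

If the label is the center, the monotonicity of $j\mapsto x_j$ and $j\mapsto x_{j+k+1}$ restricts $x_j$ to a bounded number of cells. This leaves $C\Lambda^2$ values of $j$, and at most $\Lambda^4$ pairs of labels for each.

Thus each candidate meets at most $\Delta:=C\Lambda^6$ candidates, itself included. Call it *active* if the corresponding linear expression in the labelled observations is smaller than $\eta$ in absolute value. This has probability at most $Cn\eta$, and disjoint candidates are active independently.

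We now count as in Beck [3]. Let $r:=\lceil\Lambda^2\rceil$. From a connected family of $r\Delta$ active candidates, one can greedily extract $r$ disjoint ones, each after the first being at distance two from an earlier one in the intersection graph. There are at most $n\Delta(e\Delta^2)^r$ sets of this kind. The probability that one of them is entirely active is at most

$$n\Delta\,(Ce\Delta^2n\eta)^r\le e^{-\Lambda^2}.$$

Wop, clusters therefore have at most $C\Lambda^8$ indices. Each form spans at most $k+1$ spacings, so (6) gives the bound on their length. $\square$

**Proof of Theorem 2.** *Step 1: a vector field which preserves the graph.* For $0\le i,j\le n+1$, consider the chains of wall forms leading from $i$ to $j$, in which consecutive forms share an index. Let $D(i,j)$ be the minimum of $\eta^{-1}\sum|\chi(x)|$ over these chains, with $D(i,i)=0$. This is a pseudo-metric. Set $\omega_{ij}:=(1-D(i,j))_+$ and

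$$\widetilde W_i:=\frac{\sum_j\omega_{ij}\{v(x_j)+v'(x_j)(x_i-x_j)\}}{\sum_j\omega_{ij}},\qquad W_i:=\widetilde W_i-(1-x_i)\widetilde W_0-x_i\widetilde W_{n+1}.$$

The denominators are at least $1$. Thus $W=(W_1,\dots,W_n)$ is a Lipschitz field on the closure of $\mathcal S$, and $W_0=W_{n+1}=0$.

If $\chi(x)=0$, the indices occurring in $\chi$ have identical weights. On these indices, $W_i$ is then one and the same affine function of $x_i$. The coefficients of $\chi$ sum to zero, so $\chi(W)=0$. In other words, $W$ is tangent to every wall.

Set $V_i:=W_i-v(x_i)$. If $\omega_{ij}>0$, then $j$ lies in the cluster of $i$, and a minimal chain can be taken no longer than the size of that cluster. On the event of Lemma 6, this gives $|\nabla\omega_{ij}|\lesssim n$ almost everywhere. Within a cluster, the remainder $v(x_j)+v'(x_j)(x_i-x_j)-v(x_i)$ is $\lesssim\alpha(k/n)^2$, and its gradient is $\lesssim\alpha k/n$. Using $v(0)=v(1)=0$, we obtain on this event

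$$|V_i|\lesssim\alpha(k/n)^2,\qquad|\nabla V_i|\lesssim\alpha k^2/n.\tag{22}$$

Off this event, both quantities are at most $\alpha$ times a fixed power of $n$.

*Step 2: the divergence of $V$.* For a field $V$, put $\delta(V):=p_t^{-1}\mathrm{div}(p_tV)$. We claim that

$$\mathbb E\,\delta(V)^2=\mathbb E\Big[\sum_{i,j}\partial_iV_j\,\partial_jV_i-\sum_i(\log f_t)''(x_i)V_i^2\Big].\tag{23}$$

Suppose first that $V$ is smooth and tangent to the facets of $\mathcal S$. Integration by parts gives $\mathbb E\,\delta(V)^2=-\mathbb E[V\cdot\nabla\delta(V)]$. The bracket in (23) equals $\delta((V\cdot\nabla)V)-V\cdot\nabla\delta(V)$. Its first term has mean zero, because $(V\cdot\nabla)V$ is again tangent to the flat facets. This proves (23) in the smooth case.

Our field $V$ is Lipschitz and tangent to the facets. The simplex $\mathcal S$ is a fundamental domain of the group generated by the reflections in its facets, so $V$ extends to an equivariant Lipschitz field on $\mathbb R^n$. Radial mollification gives smooth tangent fields converging to $V$ in $W^{1,2}(\mathcal S)$. Hence (23) holds, and (22) yields

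$$\mathbb E\,\delta(V)^2\lesssim\alpha^2k^4/n.$$

*Step 3: conclusion.* Let $\mathcal C$ be one of the polytopes on which $(N_j)$ is constant. By tangency, $\int_{\mathcal C}\mathrm{div}(p_tW)=0$. Since $\partial_tp_t=-\mathrm{div}\{p_t(W-V)\}$, we get

$$\frac d{dt}\int_{\mathcal C}p_t=\int_{\mathcal C}\delta(V)\,p_t.$$

Summing over $\mathcal C$,

$$\sum_{\mathcal C}\Big|\frac d{dt}\int_{\mathcal C}p_t\Big|\le\mathbb E|\delta(V)|\lesssim\frac{\alpha k^2}{\sqrt n}.$$

This bound is uniform in $t\in[0,1]$, and integration gives (4). $\square$

**Proof of Corollary 1.** Take $f=1$ and $g(x)=1+\theta(x-\frac12)$, with

$$\theta:=\frac{\min(L,1)}{20}\min\Big\{1,\frac{\sqrt n}{k^2(\log n)^{c_0}}\Big\}.$$

Both densities belong to $\mathcal F_L$. By (4), the two laws of the graph are within $1/10$ in total variation.

Let $E:=\{\max_i|\hat f(i)-1|<\theta/10\}$. Under $f$, the error is at least $\theta/10$ off $E$. Under $g$, it is at least $\theta/10$ on $E$, provided that some $X_i\ge3/4$, which has probability $1-o(1)$. The two probabilities of such an error therefore add up to at least $9/10-o(1)$. This proves (5). $\square$
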